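# Implication or Majority Vote? The Sample Complexity of Out-of-Context Reasoning in Max-Margin One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A model performs out-of-context reasoning (OCR) when it is trained on facts and implications for $M$ subjects, and on facts alone for $N$ others, and then supplies the missing implications. Huang et al. (2025) proved, under a regularity condition, that the max-margin one-layer transformer with fixed attention and a factorized output-value matrix does this from one demonstration per class, for every $N$. Their classes have exactly equal sizes. We show that this guarantee cannot be extended to randomly sampled subjects, and we find the rates that replace it. Our results concern global max-margin solutions with a fixed number of classes and $1\ll M\ll N$. For equally likely classes and a wide head, the threshold is $M\asymp\sqrt N$. Accuracy tends to chance below it, tends to one above it, and has an explicit limit law at it. For classes that are not equally likely, no $M=o(N)$ suffices. For two equally likely classes, we also determine the threshold for every number $L\ge2$ of linear factors and every width $d_h\ge2$. It is $N^{1/2}$ when $L=2$ and $d_h\ge3$, and $N^{1/(L+1)}$ otherwise. Below these thresholds the model favors the most frequent training implication for every test subject.

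## 1 Introduction

A language model fine-tuned on where people live can often answer questions about which language they speak (Feng et al., 2024). Huang et al. (2025) explain this through implicit bias. Factorizing the output-value matrix of a one-layer transformer turns margin maximization into nuclear-norm minimization, which fills in the unseen implications. With $M$ demonstration subjects and $N$ test subjects, they obtain a test margin of at least $\min\{\sqrt{M/N},1\}$. Since this is always positive, they conclude that OCR is sample-efficient.

Their proof averages over permutations of the classes, so it needs exactly equal class sizes. Sampled data are only approximately balanced. We therefore ask:

> *How many randomly drawn demonstrations does the model need in order to transfer an implication to $N$ subjects?*

The rule is determined once each class has appeared, so a number independent of $N$ suffices statistically. The max-margin model needs polynomially many. A single surplus demonstration already exposes the obstruction.

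> **Example 1: One correct demonstration can destroy OCR.** Let $m$ be large and $N\ge2(2m+1)^3$.
>
> **Balanced data.** There are $m$ people who live in Paris and speak French, and $m$ who live in Tokyo and speak Japanese. For $N$ other people, half in each city, only the city is given. The model assigns all $N$ the correct language.
>
> **One more subject.** Add one person who lives in Paris and speaks French. The model now says that all $N$ speak French.

Our contributions are as follows. All of them concern global max-margin solutions with fixed attention.

- In Section 3.1, we compute the test margin of the wide two-factor model under unequal class sizes. Near balance, and for $1\ll M\ll N$, it is $\sqrt{M/N}$ plus a difference of training class frequencies, up to smaller terms.
- In Section 3.2, we deduce the $\sqrt N$ threshold and its limit law for uniform classes, and an $\Omega(N)$ lower bound for nonuniform classes.
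- In Section 3.3, we determine how much a deeper or narrower factorization helps when there are two equally likely classes. The threshold falls to $N^{1/(L+1)}$. No fixed depth or width makes it independent of $N$.

### 1.1 Related works

**Out-of-context reasoning.** The closest work is Huang et al. (2025), whose task and model we use. Ma et al. (2026) apply the same nuclear-norm program to the reversal curse, on symmetric data and assuming a unique solution. Neither analysis treats unequal class sizes, more than two factors, or a binding width constraint. Our results hold for every solution, with no uniqueness assumption.

**Default predictions.** Kang et al. (2023) found that networks revert to a constant prediction far from their training data. Kang et al. (2024) observed that fine-tuned language models answer unfamiliar queries according to the response distribution of their unfamiliar fine-tuning examples. The failure we prove is similar in kind, but it affects subjects whose facts the model has learned perfectly.

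**Implicit bias and imbalance.** Salakhutdinov and Srebro (2010) showed that nonuniform observation of entries can polynomially increase the sample complexity of trace-norm completion. Thrampoulidis et al. (2022) solved a single-task nuclear-norm SVM with imbalanced classes, using a dual certificate built from the label matrix. Our Lemma 3 adapts that idea. Deep linear factorizations induce Schatten quasi-norms (see Dai et al., 2021), and Súkeník et al. (2024) showed that the resulting low-rank bias can change optimal classifier geometry. Our subject is transfer between two relations, where sampling fluctuations alone cause failure.

## 2 Symbolic OCR with Unequal Classes

**Basic notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\star$ for the operator, Frobenius and nuclear norms. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $\bar e=\mathbf 1/n$.

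**Task structures.** Every subject $s$ has a class $i\in[n]$, where $n\ge2$ is fixed. The correct answer to $(s,r_1)$ is the fact $b_i$, and the correct answer to $(s,r_2)$ is the implication $c_i$.

**Dataset constructions.** The training set contains both answers for $M$ *training subjects* and only the fact for $N$ *test subjects*. Let $\mu,\nu\in\mathbb R^n$ be the class frequencies in these two groups, and put
$$\rho=\sqrt{M/N},\qquad \delta=\max\{|\mu-\bar e|,\ |\nu-\bar e|\}.$$
Huang et al. treat the case $\delta=0$.

**Transformer architectures.** As in Section 4.1 of Huang et al., embeddings are one-hot and attention is fixed and equal on the subject and the relation. The logit of answer $a$ is then $W(a,s)+W(a,r)$, where $W\in\mathbb R^{2n\times(M+N+2)}$ is the output-value matrix. The margin $h_{(s,r),a}$ is the logit of the correct answer minus that of $a$. A test subject is *correct* if all its margins on $r_2$ are positive. *Accuracy* is the fraction of correct test subjects.

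We allow $W=W_L\cdots W_1$ with $L\ge2$ factors and hidden width $d_h$. Separate output and value matrices correspond to $L=2$.

**Max-margin program.** Put $q=2/L$ and $\Phi(W)=\sum_k\sigma_k(W)^q$, where the $\sigma_k$ are singular values. If $\operatorname{rank}W\le d_h$, the minimum of $\frac1L\sum_l\|W_l\|_F^2$ over factorizations of $W$ equals $\Phi(W)$ (see Dai et al., 2021). Margin maximization is therefore the program
$$\min\ \Phi(W)\quad\text{s.t.}\quad \operatorname{rank}W\le d_h,\quad h_{(s,r),a}\ge1\ \text{ for all training pairs }(s,r)\text{ and wrong }a.\tag{SVM}$$

A *solution* always means a global minimizer. For $L=2$ and $d_h\ge2n-1$, this is the nuclear-norm program in Theorem 2 of Huang et al. We call that case the *wide two-factor model*. Limit directions of gradient flow are KKT points of the factorized program once the data are fitted (Lyu and Li, 2020). We make no claim about KKT points that are not global minimizers.

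## 3 Theoretical Results

### 3.1 Answer Frequencies Compete with the Implication

**Theorem 1 (Test margins).** Consider the wide two-factor model, and suppose that all $\mu_i,\nu_i\ge\alpha$ for a fixed $\alpha>0$. The following hold for every solution, every test subject $s$ of class $i$, and every $j\ne i$.

1. There are $\rho_0,C>0$, depending only on $n$ and $\alpha$, such that for $\rho\le\rho_0$,
$$\big|h_{(s,r_2),c_j}-(\mu_i-\mu_j)\big|\le C\big(\sqrt\rho+\delta/\sqrt M\big).$$
2. If $M\to\infty$, $\rho\to0$ and $\delta=O(M^{-1/2})$, then
$$\boxed{h_{(s,r_2),c_j}=\rho+\mu_i-\mu_j+o(\rho+\delta).}$$
Moreover, the margin against every fact token is at least $1/n-o(1)$.

The term $\rho$ is the signal found by Huang et al. The term $\mu_i-\mu_j$ comes from the relation token. It is cheaper to store the average training implication once, in the column of $r_2$, than in each of $M$ subject columns. That average is then added to every test prompt. Exact balance makes it the same for all implications, which is why it does not affect the balanced analysis. The proof is in Appendix B.

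In Example 1, the surplus subject creates a frequency gap of $1/M$, and $\delta\le1/M$. The margin of a Tokyo resident is $\rho-1/M+o(\rho+1/M)$, which changes sign at $N\sim M^3$.

### 3.2 Sampled Demonstrations Obey a Square-Root Law

**Theorem 2 (Sample complexity).** Consider the wide two-factor model with $M\to\infty$, and choose any solution for each dataset.

1. **Uniform classes.** Suppose all classes are drawn independently and uniformly, $M=o(N)$, and $M/\sqrt N\to\kappa\in[0,\infty]$. For independent standard Gaussians $Z_1,\dots,Z_n$,
$$\boxed{\text{accuracy}\ \xrightarrow{d}\ \frac1n\,\#\big\{i:\ Z_i+\kappa\sqrt n\ge\max_jZ_j\big\}.}$$
The probability that all test subjects are correct tends to $\Pr(\max_jZ_j-\min_jZ_j<\kappa\sqrt n)$.
2. **Nonuniform classes.** Suppose all classes are drawn independently from a fixed nonuniform distribution $\pi$ with full support. There is $c(\pi)>0$ such that, if $M\le c(\pi)N$, then with probability tending to one every test subject whose class is not a mode of $\pi$ is incorrect.
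3. **Balanced demonstrations.** Suppose $\mu=\bar e$, the test classes are independent and uniform, and $M=o(N)$. Then all test subjects are correct with probability tending to one, however slowly $M$ grows.

The threshold arises where the signal $\sqrt{M/N}$ meets the sampling noise $1/\sqrt M$. The limiting accuracy is $1/n$ at $\kappa=0$ and $1$ at $\kappa=\infty$.

**Discarding correct data can restore OCR.** Suppose the classes are uniform and $1\ll M\ll\sqrt N$. Deleting training subjects until the classes are equal removes a vanishing fraction of them. By parts 1 and 3, it raises the limiting accuracy from $1/n$ to $1$.

### 3.3 Depth and Width Change Only the Exponent

Additional factors and narrow heads both favor low rank, so one might expect them to remove the dependence on $N$. Two classes suffice to rule this out.

**Theorem 3 (All depths and widths).** Let $n=2$, and fix $L\ge2$ and $d_h\ge2$. Draw all classes independently and uniformly, with $M\to\infty$ and $M=o(N)$. Define
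$$\boxed{M^*=\begin{cases}N^{1/2}&\text{if }L=2\text{ and }d_h\ge3,\\ N^{1/(L+1)}&\text{if }L\ge3\text{ or }d_h=2.\end{cases}}$$
With probability tending to one, every solution satisfies the following.

1. If $M/M^*\to0$, it ranks the more frequent training implication above the other for every test subject. Its accuracy is at most $1/2+o(1)$.
2. If $M/M^*\to\infty$, every test subject is correct. When $L\ge3$ or $d_h=2$, the margin against the wrong implication is
$$\Theta\big(\max\{(M/N)^{1/4},\ N^{-1/(2L+2)}\}\big).$$

To see where the exponent comes from, suppose facts and implications share one singular direction, with the implication logits smaller by a factor $p$. The test margin is then $1/p$, and the training subjects have fact logits of size $p$. The token $r_2$ must suppress these, which requires another singular value of order $p$. The excess cost is of order
$$N^{1/L}\big(p^{-2}+\rho^2p^2\big)+p^{2/L}.$$
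It is smallest at $p\asymp\min\{N^{1/(2L+2)},\rho^{-1/2}\}$, and $1/p$ dominates the sampling noise exactly when $M\gg N^{1/(L+1)}$. Appendix C proves the theorem, including the case of three singular directions. The program is nonconvex here, so the proof uses triangular reductions and feasible variations in place of duality.

## 4 Conclusions

In the max-margin one-layer model, OCR with a number of demonstrations independent of $N$ does not survive random sampling. The wide two-factor model needs order $\sqrt N$ demonstrations for uniform classes and at least order $N$ for nonuniform ones. For two equally likely classes, deeper or narrower factorizations need order $N^{1/(L+1)}$.

We have not determined the deep threshold for more than two classes, and we have run no experiments on language models. The results suggest one: keep a slightly unbalanced set of demonstrations fixed, inject more and more facts, and check whether the inferred implications collapse to the majority answer.

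## A Auxiliary Lemmas

We use the following standard facts for $0<q\le1$ (Bhatia, 1997).

- On positive semidefinite matrices, $A\mapsto A^{q/2}$ is operator monotone. Its trace is concave and strictly increasing. Note that $\Phi(W)=\operatorname{tr}(WW^\top)^{q/2}$.
- Subadditivity: $\Phi(A+B)\le\Phi(A)+\Phi(B)$.
- Pinching: $\|W\|_\star$ is at least the sum of the nuclear norms of blocks with disjoint rows and disjoint columns.
- Weyl's inequality: the eigenvalues of a square matrix satisfy $\sum_k|\lambda_k|^q\le\sum_k\sigma_k^q$.

**Lemma 1.**

(a) $\|[A\ B]\|_\star^2\ge\|A\|_\star^2+\|B\|_\star^2$, and likewise for vertical stacking.

(b) If $\Lambda\Lambda^\top=I$ and $R=(WW^\top)^{1/2}$, then $\|W-R\Lambda\|_F^2\le2\|W\|\big(\|W\|_\star-\langle\Lambda,W\rangle\big)$.

(c) If $w=W\xi\ne0$ with $|\xi|=1$, and $\Pi$ projects onto $w^\perp$, then $\Phi(W)\ge|w|^q+\Phi(\Pi W)$.

*Proof.* (a) Choose contractions $P,Q$ with $\langle P,A\rangle=\|A\|_\star$ and $\langle Q,B\rangle=\|B\|_\star$. Pair $[A\ B]$ with the contraction $[P\cos\phi\ \ Q\sin\phi]$ and optimize over $\phi$.

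(b) Take an SVD $W=\sum_k\sigma_ku_kv_k^\top$. The left side equals $\sum_k\sigma_k^2|v_k-\Lambda^\top u_k|^2=2\sum_k\sigma_k^2(1-u_k^\top\Lambda v_k)$. Bound one factor $\sigma_k$ by $\|W\|$.

(c) Compress $W$ on the left to $w/|w|$ and the left singular vectors of $\Pi W$, and on the right to $\xi$ and the right singular vectors of $\Pi W$, using only nonzero singular values. Both families are orthonormal, since $\Pi W\xi=0$. The compression is triangular, with diagonal entries $|w|$ and $\sigma_k(\Pi W)$. Compression does not increase singular values, so Weyl's inequality gives the claim. ∎

**Lemma 2 (Structure of solutions).** Let $W$ solve (SVM), with columns $w_s,w_{r_1},w_{r_2}$ and column space $\mathcal C$. Put $G=(WW^\top)^{q/2-1}$ on $\mathcal C$.

(a) Each column of $W$ sums to zero.

(b) $W$ uniquely minimizes $\operatorname{tr}(V^\top GV)$ over feasible $V$ with columns in $\mathcal C$.

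(c) Training subjects of the same class have equal columns, and so do test subjects of the same class. Moreover, $\sum_sw_s=w_{r_1}+w_{r_2}$.

*Proof.* Projecting the columns onto $\mathbf 1^\perp$ preserves feasibility. It strictly decreases $\Phi$ unless it changes nothing, which proves (a).

For $V$ as in (b), concavity gives $\Phi(V)\le\Phi(W)+\frac q2\operatorname{tr}G(VV^\top-WW^\top)$. Hence $W$ minimizes the quadratic. The quadratic is strictly convex, and the rank constraint is automatic on $\mathcal C$, so the minimizer is unique.

This quadratic program is invariant under swapping two subjects of the same class and group, which gives the first part of (c). Adding $w\in\mathcal C$ to every subject column and subtracting it from both relation columns preserves all logits. Stationarity in $w$ gives the second part. ∎

Below, asymptotic statements are proved along arbitrary sequences of datasets and solutions. They therefore hold uniformly over the choice of solution.

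## B Proofs for Sections 3.1 and 3.2

**Useful notations.** Constants depend only on $n$ and $\alpha$. Let $H=\mathbf 1^\perp\subset\mathbb R^n$ and $g_i=e_i-\bar e$. By Lemma 2(a), a column can be written as
$$\big(x+\tfrac t2\mathbf 1,\ y-\tfrac t2\mathbf 1\big),\qquad x,y\in H,\ t\in\mathbb R,$$
with the fact coordinates first. Up to an isometry, $W$ has row blocks $X$, $Y$ and $\sqrt{n/2}\,T$. The subscripts $\mathrm{tr}$ and $\mathrm{te}$ select training and test subject columns.

If $(x,y,t)$ is the sum of a class-$i$ subject column and a relation column, the constraints are
$$r_1:\quad x(i)-x(j)\ge1\ \ (j\ne i),\qquad x(i)+t-\max_jy(j)\ge1,\tag{1}$$
$$r_2:\quad y(i)-y(j)\ge1\ \ (j\ne i),\qquad y(i)-t-\max_jx(j)\ge1.\tag{2}$$

Put $\Sigma_\mu=\operatorname{diag}(\mu)-\mu\mu^\top$. Its eigenvalues on $H$ lie in $[\alpha,1]$, because $v^\top\Sigma_\mu v=\min_a\sum_i\mu_i(v(i)-a)^2$. Define
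$$A=(N\Sigma_\nu)^{1/2},\qquad B=(M\Sigma_\mu)^{1/2},$$
with inverses taken on $H$. Let $X_0$ have one column $e_i-\nu$ for each class-$i$ test subject. Let $Y_0$ have one column $e_i-\mu$ for each class-$i$ training subject. Then $P=A^{-1}X_0$ and $Q=B^{-1}Y_0$ satisfy $PP^\top=QQ^\top=I_H$.

The proof has three stages. Lemma 3 bounds the cost of each relation from below. Lemma 4 constructs a feasible matrix that nearly attains the combined bound. The small gap then determines the test logits of every solution.

**Lemma 3 (One relation).** Let $\ell_1,\dots,\ell_n,\gamma\in H$ satisfy $\ell_i(i)-\ell_i(j)\ge1$ for $j\ne i$. Let $V$ have one column $\ell_i-\gamma$ for each class-$i$ training subject. Then
$$\|V\|_\star\ge\langle Q,V\rangle\ge\operatorname{tr}B.$$
If $\|V\|_\star\le\operatorname{tr}B+\eta\sqrt M$ with $\eta=O(1)$, then $\ell_i=g_i+O(\eta)$ and $\gamma=\mu-\bar e+O(\sqrt\eta)$. The same statements hold with $(N,\nu,A,P)$ in place of $(M,\mu,B,Q)$.

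*Proof.* The binomial series gives $\Sigma_\mu^{1/2}=I-\sum_{k\ge1}a_k(I-\Sigma_\mu)^k$, where $a_k>0$, $a_1=1/2$ and $\sum_ka_k=1$. Since $I-\Sigma_\mu$ is entrywise nonnegative, $-B_{ij}\ge\sqrt M\mu_i\mu_j/2$ for $i\ne j$.

We also have $B\mathbf 1=0$ and $M\mu_i(e_i-\mu)=B^2e_i$. Therefore
$$\langle Q,V\rangle=\sum_ie_i^\top B\ell_i=\operatorname{tr}B+\sum_{i\ne j}(-B_{ij})\big(\ell_i(i)-\ell_i(j)-1\big).$$
This proves the lower bound. Under the additional hypothesis, every slack in the last sum is $O(\eta)$, so $\ell_i=g_i+O(\eta)$.

Let $\bar v=\sum_i\mu_i\ell_i-\gamma$ be the mean column. The centered matrix $V-\bar v\mathbf 1^\top$ also satisfies the lower bound. Its row space is orthogonal to $\mathbf 1$, so Lemma 1(a), after a rotation of the columns, gives $\|V\|_\star^2\ge(\operatorname{tr}B)^2+M|\bar v|^2$. Hence $|\bar v|=O(\sqrt\eta)$, which gives the estimate for $\gamma$. ∎

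**Lemma 4 (A nearly optimal matrix).** For sufficiently small $\rho$, the optimal value is at most
$$\operatorname{tr}A+\operatorname{tr}B+\sqrt n+\Delta,\qquad \Delta=C\delta^2\sqrt M\,(\rho+1/M).$$

*Proof.* Take $\rho$ small enough that $A\succeq2B$, and use the following columns.

| Token | $x$ | $y$ | $t$ |
|---|---|---|---|
| training subject of class $i$ | $e_i-\nu$ | $e_i-\mu$ | $0$ |
| test subject of class $i$ | $e_i-\nu$ | $BA^{-1}(e_i-\nu)$ | $0$ |
| $r_1$ | $\nu-\bar e$ | $\mu-\bar e$ | $1$ |
| $r_2$ | $\nu-\bar e$ | $\mu-\bar e$ | $-1$ |

Training subjects have logits $(g_i,g_i,\pm1)$, which satisfy (1) and (2). Test facts have logits $(g_i,\ \mu-\bar e+O(\rho),\ 1)$. These satisfy (1) for small $\rho$, since $\max_j\mu_j\le1-\alpha$.

Direct multiplication shows that the rows $(X,Y)$ have Gram matrix $D^2+FF^\top$, where
$$D=\begin{pmatrix}A&B\\B&B\end{pmatrix}\succ0,\qquad F=\begin{pmatrix}\sqrt M(\mu-\nu)&\sqrt2(\nu-\bar e)\\0&\sqrt2(\mu-\bar e)\end{pmatrix}.$$
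By concavity, their nuclear norm is at most $\operatorname{tr}D+\frac12\operatorname{tr}(F^\top D^{-1}F)$. The quadratic form of $D^{-1}$ at $(v,w)$ is
$$(v-w)^\top(A-B)^{-1}(v-w)+w^\top B^{-1}w.$$
The correction to $\operatorname{tr}D$ is therefore $O(\delta^2M/\sqrt N+\delta^2/\sqrt M)$. The row $\sqrt{n/2}\,T$ adds at most $\sqrt n$. ∎

### B.1 Proof of Theorem 1

Let $s_i$ be a training subject of class $i$. Add its second inequalities in (1) and (2), replacing each maximum by the $i$-th coordinate. This gives
$$t_{r_1}-t_{r_2}+(x_{r_1}-x_{r_2}-y_{r_1}+y_{r_2})(i)\ge2.$$
Averaging over $i$ yields $t_{r_1}-t_{r_2}\ge2$. By pinching,
$$\|W\|_\star\ge\|X_{\rm te}\|_\star+\|Y_{\rm tr}\|_\star+\sqrt{n/2}\,|(t_{r_1},t_{r_2})|.$$
The three terms are at least $\operatorname{tr}A$, $\operatorname{tr}B$ and $\sqrt n$. By Lemma 4, each is within $\Delta$ of its lower bound. Lemma 3 with $\gamma=y_{r_2}$ now gives
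$$y_{r_2}=\mu-\bar e+O\big(\delta\sqrt{\rho+1/M}\big).\tag{3}$$

**Part 1.** Lemma 1(a) gives
$$\|Y_{\rm te}\|_F^2\le\|W\|_\star^2-(\operatorname{tr}A)^2=O(\sqrt{MN}).$$
Each test column occurs at least $\alpha N$ times, so $|y_s|=O(\sqrt\rho)$. Together with (3), this proves part 1.

**Part 2.** Now $\Delta\to0$. We determine the remaining blocks in turn.

*The row $T$.* We have $t_{r_1}-t_{r_2}\ge2$ and $t_{r_1}^2+t_{r_2}^2\le2+o(1)$. Thus $t_{r_1}\to1$ and $t_{r_2}\to-1$. Pinching off $X_{\rm te}$ and applying Lemma 1(a) gives
$$(\operatorname{tr}B)^2+\tfrac n2|T_{\rm tr}|^2\le(\operatorname{tr}B+\sqrt n+\Delta)^2.$$
Hence $t_s=O(M^{-1/4})$ for training subjects. Pinching off $Y_{\rm tr}$ instead gives $t_s=O(N^{-1/4})$ for test subjects.

*The block $X_{\rm tr}$.* Lemma 3 gives $y_{s_i}+y_{r_2}\to g_i$ and $x_{r_1}\to0$. By (2),
$$(x_{s_i}+x_{r_2})(i)\le1-1/n+o(1).\tag{4}$$
Put $\ell_i=x_{s_i}+x_{r_1}$. Summing (4) over $i$, and using $x_{r_1},x_{r_2}\in H$, we obtain
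$$\frac1n\sum_{i\ne j}\big(\ell_i(i)-\ell_i(j)\big)=\sum_i\ell_i(i)\le n-1+o(1).$$
Each difference is at least $1$ by (1), so each tends to $1$. Thus $x_{s_i}\to g_i$, and
$$X_{\rm tr}Q^\top=Y_0Q^\top+o(\sqrt M)=B+o(\sqrt M).\tag{5}$$
Inequality (4) now gives $x_{r_2}(i)\le o(1)$ for every $i$. Since $x_{r_2}\in H$, it follows that $x_{r_2}\to0$.

*The block $Y_{\rm te}$.* Let
$$W'=\begin{pmatrix}X_{\rm te}&X_{\rm tr}\\Y_{\rm te}&Y_{\rm tr}\end{pmatrix},\qquad\Lambda=\begin{pmatrix}P&0\\0&Q\end{pmatrix}.$$
Pinching and Lemmas 3 and 4 give $\|W'\|_\star-\langle\Lambda,W'\rangle\le\Delta$. By Lemma 1(b), there is a symmetric $R$ with
$$\|W'-R\Lambda\|_F=O(N^{1/4}\sqrt\Delta)=o(\delta\sqrt N).$$
Up to this error, $X_{\rm tr}Q^\top=R_{12}$ and $Y_{\rm te}=R_{12}^\top P$. By (5),
$$\|Y_{\rm te}-BP\|_F=o(\sqrt M+\delta\sqrt N).$$
Both matrices have equal columns within each class. Since $BA^{-1}=\rho(I+o(1))$, a class-$i$ test subject satisfies
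$$y_s=BA^{-1}(e_i-\nu)+o(\rho+\delta)=\rho g_i+o(\rho+\delta).$$
Adding (3) proves the margin formula.

Finally, the logits of $(s,r_2)$ tend to $(g_i,0,-1)$. The margin against $b_k$ therefore tends to $1-g_i(k)\ge1/n$. ∎

### B.2 Proof of Theorem 2

For part 1, the multinomial central limit theorem gives $\sqrt{nM}(\mu-\bar e)\xrightarrow{d}Z-\bar Z\mathbf 1$, where $\bar Z$ is the mean of the $Z_i$. The same holds for $\nu$, with $N$ in place of $M$. By Skorokhod representation, we may assume both limits hold almost surely. Then $\delta=O(M^{-1/2})$, and Theorem 1(2) applies.

For finite $\kappa$,
$$\sqrt{nM}\,h_{(s,r_2),c_j}\to Z_i-Z_j+\kappa\sqrt n,$$
and this limit is almost surely nonzero. For $\kappa=\infty$, we have $\delta=o(\rho)$, so these margins are eventually positive. Margins against facts are eventually positive in both cases. This proves part 1.

For part 2, $\mu$ and $\nu$ tend to $\pi$ in probability. Apply Theorem 1(1) with $\alpha=\min_i\pi_i/2$ and $j$ a mode of $\pi$. Choose $c(\pi)\le\rho_0^2$ so that $Cc(\pi)^{1/4}$ is less than half of every positive gap $\pi_j-\pi_i$.

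For part 3, $\delta=O(N^{-1/2})=o(\rho)$ in probability. Theorem 1(2) makes all margins positive with probability tending to one. ∎

## C Proofs for Section 3.3

**Useful notations.** Index the two classes by $\tau=\pm1$. Let $\varepsilon$ and $\varepsilon'$ be the mean class signs of the training and test subjects. Throughout, $M\to\infty$ and $\rho,\varepsilon,\varepsilon'\to0$, and constants depend only on $L$. Put $M'=M(1-\varepsilon^2)$ and $N'=N(1-\varepsilon'^2)$.

Represent a zero-sum column by $(x,y,z)\in\mathbb R^3$. Its entries at $b_\pm$ are $(z/\sqrt2\pm x)/2$, and its entries at $c_\pm$ are $(-z/\sqrt2\pm y)/2$. This is an isometry up to a fixed scale, so we regard $W$ as having three rows. The constraints on a logit vector of class $\tau$ are
$$\text{fact:}\qquad\tau x\ge1,\qquad\sqrt2z+\tau x-|y|\ge2,\tag{F}$$
$$\text{implication:}\qquad\tau y\ge1,\qquad-\sqrt2z+\tau y-|x|\ge2.\tag{I}$$
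On an implication prompt, the margin against the wrong implication is $\tau y$.

By Lemma 2, we may write the test columns as $\bar u+(\tau-\varepsilon')u$ and the training columns as $\bar v+(\tau-\varepsilon)v$. Call the relation columns $w_1,w_2$. After an isometry on the right, $W$ becomes
$$\big[\sqrt{N'}u,\ \sqrt{M'}v,\ \sqrt N\bar u,\ \sqrt M\bar v,\ w_1,\ w_2\big].\tag{6}$$
The training implication logits are $\ell_\tau=\bar\ell+(\tau-\varepsilon)v$, where $\bar\ell=\bar v+w_2$.

Feasibility implies $u_x,v_x,v_y\ge1$. The $y$-coordinates of $\ell_\pm$ have opposite signs and differ by $2v_y$, so both have magnitude at most $2v_y$. The analogous bounds hold for the $x$-coordinates of fact logits. Finally, put $S=(WW^\top)^{q/2}$.

We also use a *relaxed program* over matrices of this form. It keeps the rank constraint, (F) for test subjects and (I) for training subjects. It replaces (F) for training subjects by its consequence $v_x\ge1$.

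The proof has four stages. Lemma 5 removes the dominant singular direction. Lemma 6 gives a condition under which both training implication margins equal one. Propositions 1 and 2 then compute the test logits in two regimes.

**Lemma 5 (Removing the dominant direction).** Suppose $W$ is feasible for the relaxed program and $\Phi(W)\le N'^{q/2}+E$, where $\beta^2:=E/N^{q/2}\to0$. Put $\theta=(u_y,u_z)/u_x$. For $w\in\mathbb R^3$ define $\tilde w=(w_y,w_z)-w_x\theta$, and let $\widetilde W$ apply this map to every column. Then:

(a) $u_x\to1$, $|\theta|=O(\beta)$ and $\rho v_x=O(\beta)$.

(b) $\Phi(\widetilde W)\le(1+|\theta|^2)\big(\Phi(W)-N'^{q/2}|u|^q\big)\le(1+|\theta|^2)E$.

(c) $|\ell_\pm|$, $|v|$ and $\sqrt M|\tilde v|$ are $O(E^{1/q})$.

(d) $S_{yy}\gtrsim N^{q/2}\theta_y^2$ and $S_{yy}+S_{zz}\le E+N^{q/2}|\theta|^2$.

*Proof.* We have $\|W\|^2\le\Phi(W)^{2/q}\le N'(1+O(\beta^2))$. By (6), $\|W\|^2$ is at least $N'u_x^2(1+|\theta|^2)$ and at least $N'+M'v_x^2$. This proves (a).

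The map $w\mapsto\tilde w$ annihilates $u$ and has norm $\sqrt{1+|\theta|^2}$. Lemma 1(c), applied to the column $\sqrt{N'}u$, proves (b).

By (b), $|\tilde\ell_\tau|$ and $\sqrt M|\tilde v|$ are $O(E^{1/q})$. For $\ell_\tau=(x,y,z)$, constraint (I) gives
$$|x|\le\sqrt3\,|(y,z)|\le\sqrt3\big(|\tilde\ell_\tau|+|\theta||x|\big).$$
Since $\theta\to0$ and $2v=\ell_+-\ell_-$, part (c) follows.

Operator monotonicity gives $S\succeq N'^{q/2}|u|^{q-2}uu^\top$. This bounds $S_{yy}$ from below and gives $S_{xx}\ge N'^{q/2}(1-|\theta|^2)$. Part (d) follows from $\operatorname{tr}S=\Phi(W)$. ∎

**Lemma 6 (Tight implication margins).** Let $W$ solve the full or the relaxed program. Suppose that:

- $v_y=O(1)$, and every fact logit on which (F) is imposed has $z>0$;
- both $\ell_\pm$ have $z\le-\zeta$, for some $\zeta\ge1$;
- $S_{zz}=o(\zeta S_{yy})$.

Then eventually $(\ell_\tau)_y=\tau$ for both classes. In particular, $\bar\ell_y=\varepsilon$.

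*Proof.* Suppose the first inequality of (I) is strict for class $-\tau$. Put $k=(\ell_\tau)_y/(\ell_\tau)_z$ and $\lambda=4v_y/\zeta$, so that $|k|\le\lambda/2$. For small $\eta>0$, apply to every column the invertible map
$$(x,y,z)\mapsto\big(x,\ y-\eta(y-kz),\ (1+\eta\lambda)z\big).$$

This preserves feasibility. The rank and all $x$-coordinates are unchanged. For $\ell_\tau$, the coordinate $y$ is unchanged and $-z$ increases. For $\ell_{-\tau}$, the coordinate $y$ changes by at most $\eta\lambda|z|$, while $-\sqrt2z$ increases by $\sqrt2\eta\lambda|z|$. Its strict first inequality survives for small $\eta$. For a constrained fact, $|y|$ increases by at most $\eta\lambda z$, while $\sqrt2z$ increases by $\sqrt2\eta\lambda z$.

Write the map as $I+\eta D$, and take a thin SVD $W=U\Sigma V^\top$. The new objective is
$$\operatorname{tr}\big(\Sigma U^\top(I+\eta D)^\top(I+\eta D)U\Sigma\big)^{q/2}.$$
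Its derivative at $\eta=0$ is $q\operatorname{tr}(DS)=q(-S_{yy}+kS_{yz}+\lambda S_{zz})$. Since $S_{yz}^2\le S_{yy}S_{zz}$, this equals $-q(1-o(1))S_{yy}<0$, contradicting optimality. ∎

### C.1 Narrow models, and deep models above the threshold

**Proposition 1.** Put $p_0=N^{1/(2L+2)}$ and $p=\min\{p_0,\rho^{-1/2}\}$. Suppose either that $d_h=2$, or that $L\ge3$ and $M/p_0^2\to\infty$. Then every solution has $u_y\asymp1/p$, and a class-$\tau$ test implication has
$$y=\frac{M\varepsilon}{M+1}+(\tau-\varepsilon')u_y+O(N^{-1/2}).$$
Its margins against both facts tend to infinity.

*Proof.* We analyze an arbitrary solution of the relaxed program, and then show that it is feasible for the full program. Note that $p\to\infty$.

**Step 1: Cost.** Take $u=(1,1/p,0)$, $v=pu$, $\bar u=\bar v=0$, and
$$w_1=\varepsilon'u+(0,0,\sqrt2),\qquad w_2=\varepsilon v-\big(0,0,(1+p)/\sqrt2\big).$$
This matrix has rank two and is feasible for the relaxed program. Its first two rows have rank one, so subadditivity bounds its cost by
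$$\big[(1+p^{-2})(N'+O(Mp^2))\big]^{q/2}+O(p^q).$$
We have $\rho^2p^2\le p^{-2}$ and $p^{2+q}\le N^{q/2}$. Lemma 5 therefore applies to every relaxed solution, with $E=CN^{q/2}/p^2$.

From now on, $W$ is such a solution. Lemma 5(a) gives $|\theta|=O(1/p)$. There are two cases.

- If $p=p_0$, then $E^{1/q}\asymp p$. Lemma 5(c) gives $v_x=O(p)$ and $|\tilde v|=O(p_0/\sqrt M)$.
- If $p=\rho^{-1/2}$, then $E^{1/q}\asymp\sqrt M\rho^{L/2-1}$. Lemma 5(a) gives $v_x=O(p)$, and Lemma 5(c) gives $|\tilde v|=O(\rho^{L/2-1})$.

In both cases, $E^{1/q}=o(p\sqrt M)$ and $|\tilde v|=o(p)$.

**Step 2: We show that $\tilde v_y\to0$.** If $L\ge3$ and $M\gg p_0^2$, this follows from the two bounds above.

Suppose instead that $d_h=2$. Then $\widetilde W$ has rank at most one. A test fact has $x=\tau+o(1)$, so (F) gives $\sqrt2\tilde z>|\tilde y|$. Hence the $y$-row of $\widetilde W$ is $k$ times its $z$-row, for some $|k|<\sqrt2$.

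For $\ell_\tau=(x,y,z)$, constraint (I) becomes
$$(\tau k-\sqrt2)\tilde z\ge2+(1-o(1))|x|.$$
Thus $\tilde z<0$ and $|x|\le3|\tilde z|$. Choosing $\tau$ with $\tau k\ge0$ gives
$$1\le\tau y=\tau k\tilde z+\tau\theta_yx\le(3|\theta|-|k|)\,|\tilde z|.$$
So $|k|\le3|\theta|=O(1/p)$, and $\tilde v_y=k\tilde v_z=o(1)$.

**Step 3: Signal.** We have $1\le v_y=\tilde v_y+\theta_yv_x$, with $|\theta|=O(1/p)$ and $1\le v_x=O(p)$. Consequently,
$$u_y\asymp\theta_y\asymp1/p,\qquad v_x\asymp p,\qquad v_y=O(1),\qquad v_z=\tilde v_z+\theta_zv_x=o(p).$$
Apply (I) to the class whose sign agrees with $\bar\ell_x$. This gives
$$-\sqrt2\,\bar\ell_z-|\bar\ell_x|\ge(1-|\varepsilon|)v_x-o(p)\gtrsim p.\tag{7}$$

**Step 4: Bias.** By (7) and $v_z=o(p)$, both $\ell_\pm$ have $-z\gtrsim p$. Test facts have $z>0$ by (F), since $u_x\to1$. Lemma 5(d) gives $S_{yy}\gtrsim E\gtrsim S_{zz}$. Lemma 6, with $\zeta\asymp p$, yields $\bar\ell_y=\varepsilon$.

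The relaxed margin constraints depend on $\bar v$ and $w_2$ only through their sum $\bar\ell$. Moreover,
$$M\bar v\bar v^\top+w_2w_2^\top=\frac{M}{M+1}\bar\ell\bar\ell^\top+\frac{(M\bar v-w_2)(M\bar v-w_2)^\top}{M+1}.$$
Removing a nonzero last term strictly decreases $\Phi$ and does not increase the rank. Hence $w_2=M\bar v=M\bar\ell/(M+1)$. The same argument gives $w_1=N\bar u$. In particular, $\bar v=o(p)$ by Lemma 5(c), and $|\bar u|\le\|W\|/N=O(N^{-1/2})$.

**Step 5: Removing the relaxation.** The fact logits of a training subject and a test subject of class $\tau$ differ by
$$\bar v-\bar u+(\tau-\varepsilon)v-(\tau-\varepsilon')u.$$
This vector has $\tau x\gtrsim p$ and $y,z=o(p)$, so adding it preserves (F). Relaxed solutions are therefore eventually feasible for the full program. The two optimal values agree, and every full solution is a relaxed solution.

The test implication logit is $\frac M{M+1}\bar\ell+\bar u+(\tau-\varepsilon')u$. Its $y$-coordinate is as claimed. By (7), its margins against facts tend to infinity. ∎

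### C.2 Wide deep models below the threshold

**Proposition 2.** Suppose $L\ge3$, $d_h\ge3$ and $M^{L+1}=o(N)$. In every solution, every test implication has $y=\varepsilon+o(M^{-1/2})$.

*Proof.* **Step 1: Cost.** Take $u=(1,0,0)$, $v=(1,1,0)$, $\bar u=0$, $\bar v=(\varepsilon-\varepsilon',0,0)$ and $w_{1,2}=(\varepsilon',\varepsilon,\pm\sqrt2)$. Training subjects have logits $(\tau,\tau,\pm\sqrt2)$, and test facts have logits $(\tau,\varepsilon,\sqrt2)$. This matrix is feasible.

Its squared row norms are $N'+O(M)$, $M'+2\varepsilon^2$ and $4$. Since $MN^{q/2-1}\to0$, subadditivity shows that Lemma 5 applies to every solution, with
$$E=M'^{q/2}+2^q+o(1).$$
Here $\beta^2\asymp(M/N)^{1/L}=o(1/M)$. Every solution therefore satisfies
$$|\theta|=o(M^{-1/2}),\qquad v_x=O(\sqrt M),\qquad\Phi(\widetilde W)\le M'^{q/2}+2^q+o(1).\tag{8}$$

It follows that $\tilde v_y\ge1-|\theta|v_x=1-o(1)$ and $\|\widetilde W\|^2\le(1+o(1))M$. Comparing this norm with the column $\sqrt{M'}\tilde v$ and with the $y$-row of $\widetilde W$ gives
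$$\tilde v\to(1,0),\qquad v_y\to1,\qquad\bar v_y-\theta_y\bar v_x\to0.\tag{9}$$

**Step 2: The constrained logits are bounded.** Let $\omega\to(0,1)$ be a unit vector orthogonal to $\tilde v$. Define the linear functional $R(w)=\langle\omega,\tilde w\rangle$, so that $R(w)=w_z+o(|w|)$. Let $J$ be the norm of the row $\omega^\top\widetilde W$. Lemma 1(c) and (8) give
$$J^q\le\Phi(\widetilde W)-M'^{q/2}|\tilde v|^q\le2^q+o(1)+M^{q/2}|\theta|v_x=2^q+o(v_x^q).\tag{10}$$
The last equality uses $M^{q/2}|\theta|v_x=(\sqrt M|\theta|)(v_x/\sqrt M)^{1-q}v_x^q$ and $v_x\ge1$.

Every logit vector $\ell$ is a sum of two columns, so $|\ell_z|\le2J+o(|\ell|)$. For $\ell_\pm$, the coordinate $y$ is bounded, and (I) gives $|x|\le\sqrt2|z|+|y|$. Thus
$$v_x\le\max_\tau|\ell_\tau|=O(1+J)=O(1)+o(v_x).$$
So $v_x$ and $\ell_\pm$ are bounded, and (10) gives $J\le2+o(1)$. The same argument with (F), exchanging $x$ and $y$, bounds all fact logits.

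**Step 3: Their limits.** Each subject column is repeated at least a constant multiple of $M$ times, so $R(w_s)\to0$. Hence all fact logits have $z=R(w_1)+o(1)$, and both $\ell_\pm$ have $z=R(w_2)+o(1)$.

Average the second inequalities of (F) and (I) over the two training classes, using $|y|\ge\tau y$ and $|x|\ge\tau x$. We obtain
$$\sqrt2R(w_1)+v_x-v_y\ge2-o(1),\qquad-\sqrt2R(w_2)+v_y-v_x\ge2-o(1).$$
Their sum, together with $R(w_1)^2+R(w_2)^2\le J^2\le4+o(1)$, forces $R(w_1)\to\sqrt2$ and $R(w_2)\to-\sqrt2$. The two inequalities then give $v_x-v_y\to0$, so $v_x\to1$.

Training facts now have $x\to\tau$ and, by (F), $|y|\le1+o(1)$. Their $y$-coordinates differ by $2v_y\ge2$. Thus their logits tend to $(\tau,\tau,\sqrt2)$, and
$$\bar v+w_1\to(0,0,\sqrt2).\tag{11}$$

Lemma 2(c) states that
$$N\bar u+M\bar v=w_1+w_2.\tag{12}$$
By (6), $|\bar u|\le(\sqrt M+2)\|W\|/N=O(\rho)=o(M^{-1/2})$. Test facts have $x\to\tau$ and $u_x\to1$, so $(w_1)_x\to0$. Then (11) gives $\bar v_x\to0$, (9) gives $\bar v_y\to0$, and (11) gives $(w_1)_y\to0$.

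Test fact logits therefore tend to $(\tau,0,\sqrt2)$. Their second inequality in (F) is eventually strict.

**Step 4: The mean training column is negligible.** By Lemma 2(b) and this strictness, each test column is $G$-orthogonal to $\mathcal C\cap\{x=0\}$. This subspace is a hyperplane in $\mathcal C$, because $u_x\ne0$. Both test columns therefore lie on one line through the origin, and $\bar u$ is a multiple of $u$.

Apply the functional $w\mapsto w_y-\theta_yw_x$ to (12). It annihilates $\bar u$. The $x$- and $y$-coordinates of $w_1$ and of $w_2=\bar\ell-\bar v$ are bounded, so $M(\bar v_y-\theta_y\bar v_x)=O(1)$. By (8),
$$\bar v_y=o(M^{-1/2}).\tag{13}$$

**Step 5: Bias.** By (6), the vector $(0,\tilde v)=v-(v_x/u_x)u$ equals $W\xi$ for some $\xi$ with $|\xi|^2=(1+o(1))/M$. Operator monotonicity and (9) give $S_{yy}\ge(1-o(1))M^{q/2}$.

Also $\Phi(\widetilde W)\ge(1-o(1))M^{q/2}$. The first inequality in Lemma 5(b) then gives $N'^{q/2}(|u|^q-1)=o(M^{q/2})$, and hence $N^{q/2}|\theta|^2=o(M^{q/2})$. By Lemma 5(d), $S_{zz}=o(M^{q/2})$.

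Lemma 6 now applies with $\zeta=1$, by Step 3, and yields $\bar\ell_y=\varepsilon$. Using (8) and (13), a test implication has
$$y=\bar\ell_y-\bar v_y+\bar u_y+(\tau-\varepsilon')u_y=\varepsilon+o(M^{-1/2}).\qquad∎$$

### C.3 Proof of Theorem 3

As in Appendix B.2, we may assume that $\sqrt M\varepsilon$ and $\sqrt N\varepsilon'$ converge almost surely to standard Gaussians. The first limit is almost surely nonzero. The case $L=2$, $d_h\ge3$ follows from the margin limits in Appendix B.2, with $\kappa=0$ or $\kappa=\infty$. In every other case, $M^*=p_0^2$.

Suppose $M/p_0^2\to\infty$. Then Proposition 1 applies, and
$$u_y\asymp1/p\ge1/p_0\gg|\varepsilon|+N^{-1/2}.$$
Thus $\tau y\asymp1/p$ for both classes, and the margins against facts are positive. Since $1/p=\max\{N^{-1/(2L+2)},(M/N)^{1/4}\}$, this proves part 2.

Suppose $M/p_0^2\to0$. Then $M^3=o(N)$, so
$$\sqrt M/p=\max\big\{\sqrt M/p_0,\ (M^3/N)^{1/4}\big\}\to0.$$
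Proposition 1 when $d_h=2$, and Proposition 2 when $d_h\ge3$, give $y=\varepsilon+o(M^{-1/2})$ for every test subject. Eventually $y$ has the sign of $\varepsilon$, whatever the subject's class. Every test subject in the class that is rarer in training is then incorrect, which proves part 1. ∎
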